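# Quantifying Heuristics under Noise: A Short Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** A heuristic design for a discrete event dynamic system can be assessed by comparing it with uniformly sampled designs. Shen, Zhao and Jia proved that, under additive I.I.D. noise with a continuous density, a design observed to beat all of $m$ independent uniform samples may be placed in an explicit top fraction of the search space, with Type II error probability at most $\beta_0$. We prove their theorem for every $m\ge1$ and every $\beta_0\in(0,1)$ by one symmetry argument and Bernoulli's inequality. The proof involves no integral and does not need the noise to have a density. The same argument gives the exact worst-case error probability when the fraction corresponds to a whole number of designs. For $\beta_0=0.05$ it improves their fraction $113.9/m$ to $20/(m+1)$.

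**Keywords** Discrete Event Dynamic Systems · Ordinal Optimization · Heuristic · Hypothesis Testing · Exchangeability

## Key notations

| Symbol | Meaning |
|---|---|
| $\Theta$ | Finite search space |
| $\theta_H$ | Heuristic design under test |
| $\theta_1,\dots,\theta_m$ | Uniform samples from $\Theta$ |
| $J(\cdot),\ \hat J(\cdot)$ | True and observed performance |
| $R_\Theta(\cdot)$ | True rank in $\Theta$ |
| $q$ | Top fraction regarded as good enough |
| $\beta_0$ | Allowed probability of a Type II error |
| $K$ | Number of samples truly no worse than $\theta_H$ |

## 1 Introduction

Designing a discrete event dynamic system, such as a production line or a communication network, usually leads to a problem

$$\min_{\theta\in\Theta}J(\theta), \tag{1}$$

where $\Theta$ is finite but very large and $J$ can only be estimated by simulation. In practice a heuristic supplies a design, and one would like to know how highly that design ranks in $\Theta$.

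Shen, Zhao and Jia (2010), cited below as SZJ, answer this question with a test. Sample $m$ designs uniformly, and evaluate them and the heuristic design with additive I.I.D. noise. If the heuristic design looks best, declare it to lie in the top fraction $q$ of $\Theta$. Their main result, Theorem 1 of SZJ, gives a value of $q$ that keeps the probability of overrating the design at most $\beta_0$, for all $J$ and all noise with a continuous density.

In this paper we give a short proof of that theorem. Suppose $K$ of the samples are truly no worse than the heuristic design. To look better than all of them, the heuristic design must receive the smallest of $K+1$ noises, and by symmetry this has probability at most $1/(K+1)$. Since $K$ is binomial, Bernoulli's inequality then gives the formula of SZJ. Computing the mean of $1/(K+1)$ exactly gives a sharp bound instead.

The use of uniform samples as a reference comes from Ordinal Optimization (Ho et al. 1992, 2007). It is also the subject of Shen, Ho and Zhao (2009), which we know only through its abstract. Chin et al. (2021) bound the probability that the best observed samples contain a good design, which differs from testing a design supplied from outside. We know of no earlier proof of the theorem other than that of SZJ. Our tools are classical. The symmetry step is the one underlying rank tests and conformal prediction (see Kuchibhotla 2020), and the mean of $1/(K+1)$ is a standard negative moment (Chao and Strawderman 1972). Section 2.2 lists what we take from SZJ.

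Section 2 reviews the background and the original proof, and Section 3 fixes the model. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The main theorem is proved in Appendix A and the sharp bound in Appendix B. Neither proof relies on any cited result.

## 2 Preliminary

### 2.1 Brief overview of ordinal testing

Ordinal Optimization judges a design by its rank and accepts any design in a prescribed top fraction as good enough. Following SZJ, the hypothesis $H_0$ says that the heuristic design is good enough, and $H_1$ says that it is not. Accepting $H_0$ when $H_1$ holds is the Type II error. This error overrates the heuristic, and it is the one to be controlled.

### 2.2 Brief overview of the original proof

The proof of the main formula in SZJ has five steps, their Sections A.1–A.5:

1. A monotonicity argument reduces the problem to the design on the boundary of the good enough set.
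2. Two conditionings on the noise bound the error probability by an integral against the noise density.
3. Splitting the integral gives the bound $p+(1-p)(1-qp)^m$.
4. This bound is shown to be convex in $p$.
5. The substitution $p=c\beta_0$ gives the formula.

We replace steps 1 and 2 by the symmetry argument and step 3 by Bernoulli's inequality. Step 4 is not needed. The form of the bound in step 3 and the substitution in step 5 are due to SZJ. So are the values of $c$ and the logarithmic estimates in our Section A.3.

## 3 Problem formulation

Rank the designs from $1$ to $|\Theta|$ in increasing order of $J$, breaking ties arbitrarily. We observe

$$\hat J(\theta_H)=J(\theta_H)+W_H,\qquad \hat J(\theta_i)=J(\theta_i)+W_i,\quad i=1,\dots,m. \tag{2}$$

For $q>0$ the hypotheses are

$$H_0:\ R_\Theta(\theta_H)<q|\Theta|,\qquad H_1:\ R_\Theta(\theta_H)\ge q|\Theta|.$$

We accept $H_0$ on the event

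$$D_0:\ \hat J(\theta_H)<\hat J(\theta_i)\quad\text{for all } i=1,\dots,m.$$

The aim is to choose $q$ so that $P\{D_0\mid H_1\}\le\beta_0$. In the notation of SZJ, $m=|N|$ and $q=n\%$. When $q>1$, no design satisfies $H_1$ and there is nothing to prove.

## 4 Quantifying heuristics by symmetry

### 4.1 One heuristic design

**Theorem 1** (SZJ, without the density assumption)

**Assumptions:**

1. The noise is additive, as in Eq. 2.
2. The noises $W_H,W_1,\dots,W_m$ are I.I.D. and independent of $(\theta_H,\theta_1,\dots,\theta_m)$.
3. The samples $\theta_1,\dots,\theta_m$ are I.I.D. uniform on $\Theta$ and independent of $\theta_H$.

**Conclusion:** *Let $m\ge1$ and $0<\beta_0<1$, and put*

$$q(c)=\frac1{c\beta_0}\left\{1-\left(\frac{(1-c)\beta_0}{1-c\beta_0}\right)^{1/m}\right\},\qquad q^*=\inf_{0<c<1}q(c). \tag{3}$$

*Then $P\{D_0\mid H_1\}\le\beta_0$ for every $q\ge q^*$. Moreover,*

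$$q^*\le\frac1m\inf_{0<c<1}\frac1{c\beta_0}\ln\frac{1-c\beta_0}{(1-c)\beta_0}\le\frac1{\beta_0m}\left(1+\sqrt{\ln\frac1{\beta_0}}\right)^2, \tag{4}$$

*and*

$$q^*\le\frac{113.9}{m}\qquad\text{when }\beta_0=0.05. \tag{5}$$

*Hence each of these upper bounds may also be used as $q$.*

These statements cover Eqs. 31–36 of SZJ. They write a minimum in Eq. 3, and the infimum is indeed attained whenever $q^*\le1$. The proof is in Appendix A. It uses the I.I.D. property of the noises only through the invariance of their joint law under permutations, so exchangeable noises independent of the designs are also allowed.

The first step of that proof contains more information than Theorem 1 needs.

**Theorem 2** *Under Assumptions 1–3, for $m\ge1$ and $0<q\le1$,*

$$P\{D_0\mid H_1\}\le\frac{1-(1-q)^{m+1}}{(m+1)q}. \tag{6}$$

*In particular, $P\{D_0\mid H_1\}\le\beta_0$ whenever $q\ge 1/(\beta_0(m+1))$. If $q|\Theta|$ is an integer, equality holds in Eq. 6 for some $J$, some $\theta_H$, and some noise with a continuous density.*

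The proof is in Appendix B. For noise with a continuous density, the upper bound is implicit in SZJ: the integral in their Eq. 59, which they estimate but do not evaluate, equals the right side of Eq. 6.

The simple rule $q=1/(\beta_0(m+1))$ does not by itself give Theorem 1 at all levels, because $q(1/2)\to0$ as $\beta_0\to1$. Appendix A treats every $\beta_0$ at once.

### 4.2 Multiple heuristic designs

**Corollary 1** *Let $S_H$ be a nonempty set of designs, chosen independently of the uniform samples and of the test noises. Suppose Assumptions 1–3 hold for each member. Declare all of $S_H$ good enough if every member is observed to beat every sample. If $q\ge q^*$ or $q\ge1/(\beta_0(m+1))$, the Type II error probability is at most $\beta_0$.*

To see this, fix $S_H$ and suppose that some member is not good enough. The declaration requires that member to beat every sample, so Theorem 1 or Theorem 2 applies. This recovers Corollary 1 of SZJ for sets that are not selected using the test observations.

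## 5 Examples

*Example 1 The level $\beta_0=0.05$.* Table 1 compares the two rules.

**Table 1** Certified top fraction for $\beta_0=0.05$, rounded up

| $m$ | 500 | 1000 | 2000 | 3000 |
|---|---|---|---|---|
| $113.9/m$ (Theorem 1) | 22.8% | 11.4% | 5.7% | 3.8% |
| $20/(m+1)$ (Theorem 2) | 4.0% | 2.0% | 1.0% | 0.67% |

The constant 20 cannot be lowered to 19.99. Take $m\ge19$, $|\Theta|=100(m+1)$ and $q=19.99/(m+1)$. The equality case of Theorem 2 then has error probability at least $(1-e^{-19.99})/19.99>0.05$.

*Example 2 A 10-city Traveling Salesman Problem.* In the noisy experiment of SZJ, the nearest neighbor tour had observed length 3.2513, while the best of 1,000 uniform samples had 3.4380. They placed the tour in the top 12%. With the same data and noise model, Theorem 2 places it in the top 2%. Its true rank, as they report, is 10 out of 362,880.

## 6 Conclusions

Under additive I.I.D. noise, a design can beat $K$ designs that are no worse than itself only by drawing the smallest of $K+1$ noises. This observation and Bernoulli's inequality prove the main theorem of SZJ in full, with no regularity condition on the noise. The resulting worst-case bound, Eq. 6, is attained whenever $q|\Theta|$ is an integer. Our argument does not cover noise whose distribution depends on the design, since the symmetry is then lost.

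## Appendix A Proof of Theorem 1

### A.1 The symmetry bound

By independence, we may condition on $\theta_H$ and treat it as a fixed design satisfying $H_1$. Call a design $\theta$ a *rival* if $J(\theta)\le J(\theta_H)$, and let $r$ be the fraction of $\Theta$ consisting of rivals. Every design ranked no later than $\theta_H$ is a rival, so $q\le r\le1$. The number $K$ of indices $i$ for which $\theta_i$ is a rival is binomial with parameters $m$ and $r$.

Now fix the samples. If $D_0$ occurs, then $W_H<W_i$ for each of these $K$ indices. Thus $W_H$ is strictly the smallest of $K+1$ I.I.D. noises. Each of the $K+1$ noises is equally likely to be strictly the smallest, and at most one can be. Averaging over the samples gives

$$P\{D_0\}\le E\left[\frac1{K+1}\right]. \tag{7}$$

### A.2 The formula for $q$

Let $0<c<1$ satisfy $q(c)\le r$, and put $p=c\beta_0$. Bernoulli's inequality gives $1\le(K+1)p+(1-p)^{K+1}$, and hence

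$$\frac1{K+1}\le p+(1-p)^{K+1}.$$

Since $K$ is binomial, $E[(1-p)^K]=(1-rp)^m$. By Eq. 3, the condition $q(c)\le r$ says exactly that $(1-rp)^m\le(\beta_0-p)/(1-p)$. Therefore

$$P\{D_0\}\le p+(1-p)(1-rp)^m\le p+(\beta_0-p)=\beta_0 .$$

Such a $c$ exists because $q^*\le q\le r\le1$ and the infimum $q^*$ is then attained. Indeed, $q(c)$ is continuous, tends to $\infty$ as $c\to0$, and tends to $1/\beta_0>1$ as $c\to1$. This proves the main assertion.

### A.3 The explicit bounds

Put $L(c)=\ln\dfrac{1-c\beta_0}{(1-c)\beta_0}$. Since $1-e^{-x}\le x$,

$$q(c)=\frac{1-e^{-L(c)/m}}{c\beta_0}\le\frac{L(c)}{c\beta_0m},$$

which gives the first inequality of Eq. 4. For the second, take $s=\sqrt{\ln(1/\beta_0)}$ and $c=s/(1+s)$. Then $L(c)\le s^2+\ln(1+s)\le s(1+s)$, so $L(c)/c\le(1+s)^2$.

For Eq. 5, take $\beta_0=0.05$ and $c=0.826$. Then

$$\frac{L(c)}{c\beta_0}=\frac{\ln(0.9587/0.0087)}{0.0413}<\frac{4.703}{0.0413}<113.9. \qquad\square$$

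## Appendix B Proof of Theorem 2

Keep the notation of Section A.1. The identity $\frac1{k+1}\binom mk=\frac1{m+1}\binom{m+1}{k+1}$ and the binomial theorem give

$$E\left[\frac1{K+1}\right]=\frac{1-(1-r)^{m+1}}{(m+1)r}=\frac1{m+1}\sum_{j=0}^m(1-r)^j. \tag{8}$$

The last expression decreases in $r$, and $r\ge q$. So Eq. 7 implies Eq. 6, whose right side is at most $1/((m+1)q)$.

For equality, let $J=0$ on exactly $q|\Theta|$ designs and $J=2$ on the rest. Let $\theta_H$ have rank $q|\Theta|$, so that $H_1$ holds and $r=q$. Give the noise the continuous density equal to $6x(1-x)$ on $[0,1]$ and zero elsewhere.

The heuristic design then always beats every sample with $J=2$. It beats a rival $\theta_i$ exactly when $W_H<W_i$, and ties between noises have probability zero. Hence Eq. 7 is an equality, and Eq. 8 completes the proof. $\square$

## References

- Chao MT, Strawderman WE (1972) Negative moments of positive random variables. *J Am Stat Assoc* 67:429–431
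- Chin R, Rowe JE, Shames I, Manzie C, Nešić D (2021) Ordinal optimisation and the offline multiple noisy secretary problem. arXiv:2106.01185
- Ho YC, Sreenivas R, Vakili P (1992) Ordinal optimization of DEDS. *Discrete Event Dyn Syst* 2:61–88
- Ho YC, Zhao QC, Jia QS (2007) Ordinal optimization: soft optimization for hard problems. Springer, New York
- Kuchibhotla AK (2020) Exchangeability, conformal prediction, and rank tests. arXiv:2005.06095
- Shen Z, Ho YC, Zhao QC (2009) Ordinal optimization and quantification of heuristic designs. *Discrete Event Dyn Syst*, doi:10.1007/s10626-009-0067-6
- Shen Z, Zhao QC, Jia QS (2010) Quantifying heuristics in the ordinal optimization framework. *Discrete Event Dyn Syst*, doi:10.1007/s10626-009-0087-2
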